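# Deep ReLU Networks and Weighted Gevrey Functions: Exact Exponential Rates, Depth and Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast deep ReLU neural networks (NNs) approximate, in $H^1(0,1)$, a ball of Gevrey functions of order $\delta\ge1$ with a point singularity. If the weights depend continuously on the function, the best error with $M$ weights is $\exp(-(1+o(1))(M/\kappa)^{1/(1+\delta)})$, with an explicit constant $\kappa$. For quantized weights we also find the exact constant in the exponent. Finally, for bounded weights we determine the logarithm of the best error, up to constant factors, as a joint function of size, depth and precision.

**Keywords:** ReLU networks, Gevrey regularity, point singularities, exact constants, quantization

**Subject Classification:** 41A25, 41A46, 65N30, 68T07

## 1 Introduction

Solutions of elliptic problems are often smooth except at isolated points. The univariate model for this behavior is the weighted Gevrey class $\mathcal G^{2,\delta}_\beta(I)$ on $I=(0,1)$. On this class, $hp$-finite elements with $O(N^{1+\delta})$ degrees of freedom reach the $H^1$-error $e^{-cN}$.

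Opschoor, Petersen and Schwab [12, Theorem 5.12] obtained the same error with ReLU NNs of size $M=O(N^{2\delta+1})$ and depth $O(N^\delta\log N)$. This is the rate $\exp(-cM^{1/(2\delta+1)})$. Opschoor and Schwab [13, Section 5.3] improved it to $\exp(-cM^{1/(2+\delta)})$, the best published bound known to us. Both constructions use real weights that depend affinely on the function. Multivariate versions are given in [11] and, with an additional $\mathrm{ReLU}^2$ activation, in [14].

The effect of other resources has been studied for other classes. For finite smoothness, the optimal rate depends on the depth and on whether the weights are chosen continuously [21, 22]. Quantization regimes for Lipschitz functions are identified in [15]. Width–depth bounds in $L^\infty$ for analytic functions without singularities are proved in [9]. Much earlier, Gashkov [5, 6] studied the circuit complexity of approximating analytic and continuous functions, and Burchard and Höllig [2] studied widths and entropy of Hardy classes on an interval.

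### Main Results

Fix $\beta\in(0,1)$, $\delta\ge1$ and $d>0$, with $d>1$ if $\delta=1$. Let $\mathcal K$ be the unit ball of the norm
$$\|u\|_{\mathcal G}:=\max\Big\{\|u\|_{H^1(I)},\ \sup_{k\ge0}\frac{\|x^{\beta+k}D^{k+2}u\|_{L^2(I)}}{d^k(k!)^\delta}\Big\}.$$
Every function covered by [12, Theorem 5.12] is a multiple of an element of such a ball. Put
$$\kappa:=\frac{A_*}{\pi(1-\beta)(1+\delta)\delta^\delta},\qquad A_*:=\begin{cases}d&\text{if }\delta>1,\\ 1/\arcsin(1/d)&\text{if }\delta=1.\end{cases}$$

Our first result is in the setting of [12, 13]. Let $E_{\rm c}(M)$ be the least worst-case $H^1$-error on $\mathcal K$ of a fixed architecture whose $M$ weights depend continuously on $u$. Theorem 4.2 states that
$$\ln\frac1{E_{\rm c}(M)}\sim\Big(\frac M\kappa\Big)^{1/(1+\delta)},\tag{1.1}$$
and affine dependence suffices. This raises the exponent of [13] and shows that neither the new exponent nor the constant can be improved.

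Next, let $\mathbb W_B:=2^{-B}\mathbb Z\cap[-1,1]$ and $\mathbb W_\infty:=[-1,1]$. Let $E(M,L,B)$ be the worst-case error on $\mathcal K$ of best approximation by NNs with size at most $M$, depth at most $L$ and weights in $\mathbb W_B$. No continuity is required here. For $1\le B=o(M^{1/(1+\delta)})$, Theorem 4.6 gives
$$\ln\frac1{E(M,\infty,B)}\sim\Big(\frac{(2+\delta)\,M\ln(2^BM)}{\kappa}\Big)^{1/(2+\delta)}.\tag{1.2}$$
Thus even the weights $0,\pm\frac12,\pm1$ give a faster rate than that of [13].

Theorem 5.4 covers all three resources at once. With $\lambda:=\log_2(2M/L)$, it gives $ce^{-C\nu}\le E(M,L,B)\le Ce^{-c\nu}$ for all $B$ and all $M\ge L\ge L_0$, where
$$\nu:=\min\Big\{LB,\ \ L\lambda,\ \ (ML\lambda)^{\frac1{2+\delta}},\ \ \big(M(B+\log_2M)\big)^{\frac1{2+\delta}}\Big\}.\tag{1.3}$$

Several ingredients are known. We use Yarotsky's squaring network [20], the polynomial evaluation scheme of Paterson and Stockmeyer [16], and a weighted form of Lupanov's circuit synthesis [10]. Our element map combines the logarithmic substitution of sinc methods [17] with a map of Kosloff–Tal-Ezer type [8]. Storing many data in one weight is the idea of bit extraction [1, 21]; we evaluate polynomials on the packed data before extracting anything. The lower bounds use the methods of [1, 4, 15, 18].

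### Outline

Section 2 sets up arithmetic with quantized NNs. Section 3 states two results on $\mathcal K$ that produce $\kappa$; they are proved in Appendix A. Section 4 proves (1.1) and (1.2), Section 5 treats prescribed depth, and Section 6 lists what remains open.

### Notation

We write $\alpha:=1-\beta$, $\gamma:=\alpha+\frac12$ and $\lfloor x\rfloor_k:=2^{-k}\lfloor2^kx\rfloor$. The Chebyshev polynomials are $T_l$, and $[\cdot]\in\{0,1\}$ is the truth value of a condition. The operator $\Pi_h$ is piecewise affine interpolation on the uniform mesh of width $h$. Constants may depend on $\beta,\delta,d$ and on fixed auxiliary parameters such as $\eta$, but never on $u\in\mathcal K$.

## 2 Neural Networks and Fixed-Point ReLU Calculus

**Definition 2.1** (cf. [12]). A *NN* $\Phi$ of *depth* $L$ is a list of affine maps $\mathcal A_1,\dots,\mathcal A_L$. Its *realization* is $\mathrm R(\Phi)=\mathcal A_L\circ\varrho\circ\dots\circ\varrho\circ\mathcal A_1$, where $\varrho(x)=\max\{0,x\}$ acts componentwise. Matrix and bias entries are called *weights*, and the *size* is the number of nonzero weights. An *architecture of size $M$* fixes the layer dimensions and $M$ positions at which weights may be nonzero.

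We concatenate, parallelize and pad NNs by passing signed values as $\varrho(x)-\varrho(-x)$. This repeats each weight at most four times, up to sign, and carrying a value through a layer costs $O(1)$ weights. For $e\in\{0,1\}$, $y\in[0,4]$ and $z\in\mathbb Z$,
$$ey=\varrho(y+4e-4),\qquad [z=0]=\varrho(1-|z|).\tag{2.1}$$
So selecting between bounded values and testing an integer for zero each take $O(1)$ weights in $\mathbb W_1$.

Fix $r\in\mathbb N$ and $w:=2^r$. We call a map an *$m$-operation* if it is realized exactly on its domain by a NN with weights in $\mathbb W_r$, depth $O(\lceil m/r\rceil)$ and $O(w)$ nonzero weights per layer.

**Lemma 2.2.** *For $0\le k\le m$, the following are $m$-operations:*

1. *the shifts $x\mapsto2^{\pm k}x$ and the constants in $\mathbb W_m$, where $2^{-k}x$ needs only $O(1)$ weights per layer;*
2. *$S_k(x):=\operatorname{dist}(2^kx,2\mathbb Z)$ on $[-1,1]$;*
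3. *the piecewise affine interpolant $f_k$ of $x^2$ with nodes $2^{-k}\mathbb Z$, on $[-4,4]$;*
4. *$\mu_k(y,z):=\int_0^y\lfloor z+2^{-k}s\rfloor_k\,ds$ on $[0,1]\times[-2,2]$, by a NN that returns $0$ at $(0,z)$ for every $z\in\mathbb R$;*
5. *$\lfloor x\rfloor_k$ on $\{x\in[-2,2]:x-\lfloor x\rfloor_k\le2^{-k}-2^{-m}\}$, a set that contains $\mathbb W_m$.*

*Proof.* Let $a=2^{r'}\le w$. Adding $a$ copies of a neuron multiplies by $a$, and $1/a$ is an admissible weight. Together with Horner's rule this gives (1).

For (2), use $S_0(x)=|x|$, $S_{k+r'}=S_{r'}\circ S_k$ and
$$S_{r'}(y)=a\Big(y+2\sum_{0<i<a}(-1)^i\varrho(y-i/a)\Big),\qquad y\in[0,1].$$
On $[0,1]$, the functions $b_k:=4^k(x-f_k)$ satisfy $b_0=0$ and
$$b_{k+r'}=a^2b_k+b_{r'}\circ S_k,\qquad b_{r'}(y)=a\Big((a-1)y-2\sum_{0<i<a}\varrho(y-i/a)\Big).$$
With $f_k(x)=16f_{k+2}(|x|/4)$ this gives (3).

Since $f_k'(x)=2\lfloor x\rfloor_k+2^{-k}$, we have
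$$\mu_k(y,z)=2^{k-1}\big(f_k(z+2^{-k}y)-f_k(z)\big)-2^{-k-1}y,$$
which gives (4). On the set in (5), $\lfloor x\rfloor_k=2^{m-k}\mu_k(2^{k-m},x)$. ∎

We note that
$$|\partial_y\mu_k(y,z)-z|\le2^{-k},\qquad\text{and}\qquad\mu_k(y,z)=yz\ \text{ if }z\in\mathbb W_k.\tag{2.2}$$
The cost of this exact product does not depend on the number of digits of $y$.

**Lemma 2.3.** *NNs of size at most $M$ with weights in $\mathbb W_B$ realize at most $(C2^BM)^M$ functions $\mathbb R\to\mathbb R$.*

*Proof.* Delete hidden neurons without outgoing weights; at most $M$ remain. List them by layers, followed by the output. The realization is determined by the number of incoming weights of each, for which there are $C^M$ choices in all, and by the source and value of every weight. A source is $1$, $x$ or a hidden neuron. ∎

## 3 Weighted Gevrey Functions and Mapped hp-Approximation

**Lemma 3.1.** *Let $u\in\mathcal K$. Then $|u|\le\sqrt2$, $|xu'(x)|\le C$ and*
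$$|x^kD^ku(x)|\le Cx^\gamma d^k(k!)^\delta,\qquad k\ge2.\tag{3.1}$$
*Affine interpolation on $(0,h)$ has error at most $2h^\alpha$ in the $H^1(0,h)$-seminorm, and $\|u-\Pi_hu\|_{H^1(I)}\le Ch^\alpha$.*

*Proof.* We have $|u|\le\|u\|_{L^1}+\|u'\|_{L^1}\le\sqrt2$. Integrating $(xg^2)'$ gives $xg(x)^2\le\|g\|_{L^2}^2+2\|g\|_{L^2}\|xg'\|_{L^2}$. Apply this to $g=u'$ and to $g=x^{\beta+k-2}D^ku$.

Hardy's inequality gives $\|u'-u'(h)\|_{L^2(0,h)}\le2\|xu''\|_{L^2(0,h)}\le2h^\alpha$. On the other elements, Poincaré's inequality bounds the error by $Ch\|u''\|_{L^2(h,1)}\le Ch^\alpha$. ∎

Let $\sigma=e^{-\tau}$ be a negative power of two, $x_j:=\sigma^j$ and $I_j:=(x_{j+1},x_j)$. Given $n\in\mathbb N$, put $J:=\lceil n/(\alpha\tau)\rceil$. Let $\bar u$ be the piecewise affine interpolant of $u$ at $0,x_J,\dots,x_0$.

On $I_j$ we use the coordinates $z:=x/x_j\in[\sigma,1]$ and $y\in[-1,1]$. For $j=0$, $y$ is the image of $z$ under the increasing affine map of $[\sigma,1]$ onto $[-1,1]$. For $j\ge1$,
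$$y=\psi(z):=\cos\frac{\pi(\sqrt\tau-\ln z)}{\tau+2\sqrt\tau}.$$

**Proposition 3.2** (mapped $hp$-approximation). *For every $\eta\in(0,1)$ there are $\sigma$ and $\theta>0$ such that the numbers $s_{j,l}:=\alpha\tau j+\theta l^{1/\delta}$ satisfy*
$$\#\{j\ge1,\ l\ge0:\ s_{j,l}\le s\}\le(1+\eta)\kappa s^{1+\delta}\quad\text{for large }s.\tag{3.2}$$
*Moreover, for large $n$ there are bounded linear functionals $c_{j,l}$ on $H^1(I)$, $0\le j<J$, with the following properties for $u\in\mathcal K$.*

1. *$|c_{0,l}(u)|\le C$, and $c_{0,l}=0$ for $l>Cn^\delta$.*
2. *For $j\ge1$, $|c_{j,l}(u)|\le x_j^{1/2}e^{\eta n-s_{j,l}}$, and $c_{j,l}=0$ if $s_{j,l}>n$.*
3. *$\big|u-\bar u-\sum_lc_{j,l}(u)T_l(y)\big|_{H^1(I_j)}\le e^{-(1-\eta)n}$.*

The next result shows that the count (3.2) cannot be lowered.

**Proposition 3.3.** *For every $\kappa'\in(0,\kappa)$ there are functions $\phi_1,\phi_2,\dots$ such that, for all $i$ and all finite sequences $a$,*
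$$\|\phi_i\|_{\mathcal G}\le C\exp\big((i/\kappa')^{1/(1+\delta)}\big),\qquad\Big|\sum_ia_i\phi_i\Big|_{H^1(I)}\ge c\|a\|_{\ell^2}.$$

**Corollary 3.4.** *For large $n$, $\mathcal K$ contains a set $\mathcal X_n$ that is $e^{-n}$-separated in $H^1(I)$, spans a space of dimension at most $\kappa n^{1+\delta}$, and satisfies $\ln\#\mathcal X_n\ge(\kappa-o(1))n^{2+\delta}/(2+\delta)$.*

*Proof.* Let $D=\lfloor\kappa'n^{1+\delta}\rfloor$. Take all sums $\sum_{i\le D}a_i\phi_i$ with $a_i\in c^{-1}e^{-n}\mathbb Z$ and $|a_i|\le1/(D\|\phi_i\|_{\mathcal G})$. The logarithm of their number is at least
$$\sum_{i\le D}\big(n-(i/\kappa')^{1/(1+\delta)}\big)-O(D\ln D)\sim\frac{\kappa'n^{2+\delta}}{2+\delta}.$$
Now let $\kappa'\uparrow\kappa$. ∎

## 4 ReLU Emulation of Mapped hp-Approximations

In this section $r=1$. All elements share the same multiplication subnetworks, so that the table of coefficients accounts for almost all weights.

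### 4.1 Continuous Weight Selection

**Proposition 4.1.** *Let $\eta\in(0,\frac14)$. For large $n$ there is an architecture of size at most $(1+2\eta)\kappa n^{1+\delta}$ and depth $O(n\log n)$ that approximates every $u\in\mathcal K$ with $H^1$-error at most $e^{-(1-2\eta)n}$. Its weights are continuous affine functionals of $u\in H^1(I)$.*

*Proof.* **Step 1: a bilinear form.** Choose $q=\lceil Cn^{\delta/2}\rceil$ so that $q^2$ exceeds all degrees in Proposition 3.2. Write $l=aq+b$ with $0\le a,b<q$. Iterating $T_{aq+b}=2T_{aq}T_b-T_{aq-b}$ for $a,b\ge1$ gives
$$\sum_lc_{j,l}T_l=\sum_lc'_{j,l}T_{aq}T_b,\qquad|c'_{j,l}|\le2\sum_{l'\ge l}|c_{j,l'}|.\tag{4.1}$$
Hence Proposition 3.2(2) holds for $c'_{j,l}$, with $2\eta$ in place of $\eta$.

On $I_j$, let $v$ be the sum (4.1), viewed as a function of $x$, minus its affine interpolant at the endpoints. Put $v=0$ on $[0,x_J]$. Subtracting this interpolant is an orthogonal projection in the $H^1$-seminorm, and $u-\bar u$ vanishes at the nodes. With Lemma 3.1 we obtain
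$$\|u-\bar u-v\|_{H^1(I)}\le Cne^{-(1-\eta)n}.\tag{4.2}$$

Let $\Lambda=2^{O(n)}\ge1$ be a power of two, independent of $u$, that bounds the Lipschitz constant of $v$. Put $G_a=T_{aq}(y)$ and $F_b=T_b(y)+2$ for $a,b<q$, as well as $F_q=1$ and $F_{q+1}=z$. On $I_j$,
$$v=\Lambda\sum_{a<q}G_aY_a,\qquad Y_a=\sum_{b\le q+1}t_{j,a,b}F_b.\tag{4.3}$$
The *table entries* $t_{j,a,b}$ are linear in $u$, and equal $c'_{j,aq+b}/\Lambda$ for $b<q$. Enlarging $\Lambda$, we may assume $\sum|t_{j,a,b}|\le\frac14$.

Call an entry *exceptional* if $j=0$ or $b\ge q$. There are $O(q^2+Jq)=o(n^{1+\delta})$ of these. By (3.2), all but $(1+\eta)\kappa n^{1+\delta}$ of the others vanish identically.

**Step 2: the functions $F_b$ and $G_a$.** Choose a power of two $h=2^{-O(n)}$ with $h\le x_J/10$ and $\Lambda\sqrt{nh}\le e^{-n}$. Let $\Omega$ consist of the points of $(x_J,1)$ at distance more than $h$ from all nodes. On $\Omega$, the coordinate $z$ and all indicators $e_j=[x\in I_j]$ are realized exactly by one hidden layer with $O(n)$ weights. We carry $x$ through the NN and recompute these quantities where they are needed.

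Replace each product $g_1g_2$ by $\frac14\big(f_m(g_1+g_2)-f_m(g_1-g_2)\big)$, where $m=O(n)$ is fixed below. For piecewise affine $g_i$ with $|g_i|\le2$, the $W^{1,\infty}$-error is at most $2^{-m}(1+\|g_1'\|_\infty+\|g_2'\|_\infty)$.

The recurrences $T_{2i}=2T_i^2-1$ and $T_{2i+1}=2T_iT_{i+1}-T_1$ produce $T_0,\dots,T_q$ in $O(\log q)$ rounds of $O(q)$ products. Applied again with argument $T_q$, they produce all $T_{aq}$.

The analytic function $\psi$ is within $2^{-m}$ in $W^{1,\infty}(\sigma,1)$ of a truncated Chebyshev series of degree $O(m)$. We evaluate this series through (4.1), with $O(\sqrt m)$ products per round and $O(m)$ constant coefficients. We then select the correct $y$ using $e_0$.

As functions of $z$, all exact factors are bounded by $1$, after a constant scaling, and have derivatives of size $n^{O(1)}$. Each of the $O(\log n)$ rounds therefore amplifies errors by $n^{O(1)}$. Also $|dz/dx|=e^{O(n)}$. We obtain $\tilde F_b$ and $\tilde G_a$ with $W^{1,\infty}(\Omega)$-error $2^{-m}e^{O(n)}$, using $O(qn\log n)$ weights.

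**Step 3: the table.** Form the nonnegative neurons $e_j\tilde F_b$ by (2.1), at cost $O(Jq)$. The next layer contains the neurons
$$\varrho\Big(1+\sum_{j,b}t_{j,a,b}\,e_j\tilde F_b\Big)=1+\tilde Y_a.$$
No splitting into signs is needed here, so each table entry is exactly one weight. Another $q$ products evaluate (4.3). If $m$ is a sufficiently large multiple of $n$, the result $\tilde v$ satisfies
$$\|\tilde v-v\|_{W^{1,\infty}(\Omega)}\le h.\tag{4.4}$$

**Step 4: the nodes.** The function $\zeta:=4\Lambda\operatorname{dist}(\cdot,I\setminus\Omega)$ needs $O(n)$ weights, and so does $\bar u$. The NN outputs $\bar u+v^*$, where
$$v^*:=\max\{-\zeta,\min\{\tilde v,\zeta\}\}.$$
Outside $\Omega$ we have $v^*=0$. At points of $\Omega$ with distance $\Delta\ge2h$ from the nodes, $|\tilde v|\le\Lambda\Delta+h\le\zeta$, so $v^*=\tilde v$. Within distance $2h$ of the nodes, which is a set of measure $O(nh)$, both $|v'|$ and $|(v^*)'|$ are at most $4\Lambda$.

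Hence $\|v-v^*\|_{H^1(I)}\le Ce^{-n}$, and (4.2) gives the error bound. Apart from the table, we used $O(qn\log n)=o(n^{1+\delta})$ weights. ∎

**Theorem 4.2.** *Let $E_{\rm c}(M)$ be the infimum of $\sup_{u\in\mathcal K}\|u-\mathrm R(\Phi_u)\|_{H^1(I)}$ over all architectures of size $M$ and all $H^1$-continuous choices $u\mapsto\Phi_u$ of real weights. Then, as $M\to\infty$,*
$$E_{\rm c}(M)=\exp\big(-(1+o(1))(M/\kappa)^{1/(1+\delta)}\big).$$
*This rate is attained with weights that are affine in $u$.*

*Proof.* The upper bound follows from Proposition 4.1, since $\eta$ is arbitrary.

For the lower bound, fix $\kappa'<\kappa$ and put
$$\rho=\frac c{M+1}\exp\Big(-\Big(\frac{M+1}{\kappa'}\Big)^{1/(1+\delta)}\Big).$$
By Proposition 3.3, $u_a:=\rho\sum_{i\le M+1}a_i\phi_i$ lies in $\mathcal K$ for every unit vector $a\in\mathbb R^{M+1}$. By the Borsuk–Ulam theorem, some $u_a$ receives the same $M$ weights as $-u_a$. One of the two errors is then at least $\|u_a\|_{H^1}\ge c\rho$. Let $\kappa'\uparrow\kappa$. ∎

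**Remark 4.3.** For $\delta=1$ the exponent is $\sqrt{2\pi\arcsin(1/d)\,\alpha M}$, and $\mathcal K$ contains a multiple of $x^s$ for every $s>\gamma$. For noninteger $s$, the exponent of the best $hp$-approximation of $x^s$ with $M$ degrees of freedom is asymptotic to $2\ln(1+\sqrt2)\sqrt{(s-1/2)M}$, see [7]. So for $d\le2$, NNs with $M$ weights in total have a strictly larger exponent on $\mathcal K$ than $hp$-finite elements with $M$ degrees of freedom.

### 4.2 Quantized Weights

A weight can store information both in its value and in its position. The following variant of Lupanov's construction [10] uses both.

**Lemma 4.4.** *Let $B,s,k\in\mathbb N$. Suppose that each of $g_1,\dots,g_Q:\{0,\dots,J-1\}\to\{0,1\}$ vanishes outside two intervals, and that all these intervals have total length at most $H$. Then a NN with weights in $\mathbb W_B$, depth $O(B)$ and size at most*
$$\Big(1+\frac3k\Big)\frac H{B+s}+O\big(J+k2^s(B+s)+Qk+Q(B+s)^2\big)$$
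*maps the $j$-th unit vector to $(g_1(j),\dots,g_Q(j))$ for every $j$.*

*Proof.* Write $j=(j_3k+j_2)(B+s)+j_1$ with $0\le j_1<B+s$ and $0\le j_2<k$. The indicators of the values of $j_1,j_2,j_3$ are sums of inputs. For $0\le i<k$ and $\epsilon\in\{0,1\}^s$, form the shared neuron
$$P_{i,\epsilon}=\varrho\Big([j_2=i]+\sum_{0\le l<s}\epsilon_l[j_1=l]+[j_1\ge s]-1\Big).$$

Fix one function $g$. It takes $B+s$ values on the block $\{j_3=i',\,j_2=i\}$. Let $\epsilon(i',i)$ list the first $s$ of them. Choose $W(i',i)\in2^{-B}\{1,\dots,2^B\}$ so that the others are the binary digits of $2^BW(i',i)-1$. Compute
$$Y=\sum_{i'}\varrho\Big(\sum_{i<k}W(i',i)P_{i,\epsilon(i',i)}+[j_3=i']-1\Big),$$
summing over those $i'$ for which $\{j_3=i'\}$ meets one of the two intervals. Each term costs $k+3$ weights. For all functions together there are at most $H/(k(B+s))+4Q$ terms.

If $Y=0$, then $g(j)=0$. If $Y>0$ and $j_1<s$, then $g(j)=1$. Otherwise $g(j)$ is digit number $j_1-s$ of $2^BY-1$. By Lemma 2.2 and (2.1), this decoding takes depth $O(B)$ and $O((B+s)^2)$ weights. ∎

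**Proposition 4.5.** *Let $\eta\in(0,\frac14)$. There is $c>0$ such that, for large $n$ and $1\le B\le cn$, every $u\in\mathcal K$ is approximated with $H^1$-error at most $e^{-(1-2\eta)n}$ by a NN with weights in $\mathbb W_B$ and size at most*
$$(1+C_\delta\eta)\,\frac{\kappa n^{2+\delta}}{(2+\delta)\ln(2^Bn^{2+\delta})}.$$
*Here $C_\delta$ depends only on $\delta$.*

*Proof.* We modify the NN of Proposition 4.1.

**Step 1: rounding.** Before forming $v$, round each $c'_{j,l}$ towards zero to a multiple of the largest power of two not exceeding $x_j^{1/2}e^{-n}$. This adds $n^{O(1)}e^{-n}$ to the error in (4.2). The data of $e_j,z,\zeta$ and $\Lambda$ are dyadic with $O(n)$ digits. Round all remaining weights to $O(n)$ digits, finely enough to preserve (4.4) and to change $\bar u$ by at most $e^{-n}$ in $H^1(I)$.

Outside the table, only $O(n)$ weights are not in $\mathbb W_1$. They lie in $O(1)$ layers of width $O(n+q)$. Replace each by a chain of $O(n)$ doublings, halvings and additions. Including padding, everything except the table now costs $O(n^{1+\delta})$. For small $c$, this is at most $\eta$ times the claimed bound.

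**Step 2: counting digits.** Call a binary position of a nonexceptional entry *active* if $s_{j,l}\le n$ and the position lies between the rounding unit and the bound $x_j^{1/2}e^{2\eta n-s_{j,l}}$, both divided by $\Lambda$. Such an entry has at most $((1+2\eta)n-s_{j,l})/\ln2+2$ active positions. We also call active all signs, and all $O(n)$ positions of exceptional entries.

Since $\sum(n-s_{j,l})_+=\int_0^n\#\{s_{j,l}\le s\}\,ds$, (3.2) bounds the total number of active positions by
$$H:=(1+C_\delta\eta)\frac{\kappa n^{2+\delta}}{(2+\delta)\ln2}.$$

**Step 3: the case $B\ge\log_2^2n$.** Write each entry as $\sum_i2^{-iB}t^{(i)}$, where the $t^{(i)}\in\mathbb W_B$ are its signed blocks of $B$ digits. At most $H/B+O(n^{1+\delta})$ blocks are nonzero.

Form $\sum_{j,b}t^{(i)}_{j,a,b}e_j\tilde F_b$ for each pair $(a,i)$. Adding a shared constant neuron of value $4(q+2)$ makes these sums nonnegative, so each block costs one weight. Removing the constant, shifting and summing over $i$ costs $O(q(n/B)^2)=o(H/B)$. Since $\log n=o(B)$, the bound follows.

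**Step 4: the case $B<\log_2^2n$.** For fixed $a,b$, each digit and the sign of $t_{j,a,b}$ is a Boolean function of $j$. There are $Q=O(n^{1+\delta})$ such functions. Each condition for activity is monotone in $j\ge1$, so the active indices form at most two intervals.

Apply Lemma 4.4 with $k=\lceil\log_2n\rceil$ and $s=\lfloor(1-\eta)(2+\delta)\log_2n\rfloor$. It produces all digits and signs for the current element with $(1+o(1))H/(B+s)$ weights.

Multiply $\tilde F_b$ by these signs and digits using (2.1), and sum over $b$. This costs $O(Q)$. Shifting the resulting $O(qn)$ sums gives the $\tilde Y_a$, at cost $O(qn^2)$. Both costs are $o(H/\log^2n)$. ∎

**Theorem 4.6.** *Let $M\to\infty$ and $1\le B=o(M^{1/(1+\delta)})$. Then*
$$E(M,\infty,B)=\exp\big(-(1+o(1))n_*\big),\qquad n_*:=\Big(\frac{(2+\delta)M\ln(2^BM)}\kappa\Big)^{1/(2+\delta)}.$$

*Proof.* Fix $\epsilon\in(0,1)$ and let $n=\lfloor(1-\epsilon)n_*\rfloor$. Then $B=o(n)$, and $n^{2+\delta}\ge M$ for large $M$. For small $\eta$, the NNs of Proposition 4.5 therefore have size at most $M$. This gives the upper bound on the error.

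Now let $n=\lceil(1+\epsilon)n_*\rceil$. By Corollary 3.4 and Lemma 2.3, for large $M$ the set $\mathcal X_n$ has more elements than there are realizations. Two of them share a best approximation, so $E(M,\infty,B)\ge\frac12e^{-n}$. ∎

## 5 Networks of Prescribed Depth and Precision

We now allow any $r\le B$. We compute on dyadic grids and recover the $H^1$-bound by interpolation.

### 5.1 Emulation of Piecewise Polynomials

**Lemma 5.1.** *Let $u\in\mathcal K$, $n\ge2$ and $h=2^{-n}$. Suppose that $|\mathrm R(\Psi)-u|\le h^2$ on $h\mathbb Z\cap[0,1]$. Then four parallel copies of $\Psi$ and $O(1)$ $n$-operations form a NN with $H^1$-error $O(h^\alpha)$.*

*Proof.* For $i=0,\dots,3$, the function $\chi_i(x)=\varrho(1-2S_{n-1}(x-ih))$ is the sum of the hat functions with nodes $kh$, $k\equiv i\pmod4$. On the support of each such hat, Lemma 2.2(5) computes
$$Q_i(x)=ih+\lfloor x-(i-1)h\rfloor_{n-2}=kh.$$
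Output $\sum_i\mu_{2n}(\chi_i,\mathrm R(\Psi)\circ Q_i)$. The $i$-th term vanishes wherever $\chi_i$ does. By (2.2), the sum is within $O(h)$ of $\Pi_hu$ in $W^{1,\infty}(I)$. Now apply Lemma 3.1. ∎

The next lemma computes powers by carry-save arithmetic. The parameter $s$ trades size for depth.

**Lemma 5.2.** *Let $q\ge2$ be a power of two and let $1\le s\le\sqrt m$ be an integer. There are $m_1=O(m)$ and a NN with weights in $\mathbb W_r$, size $O(wmsq)$ and depth $O(\lceil m/r\rceil+\lceil m/(sr)\rceil\log q)$ with the following property. It maps $t\in\mathbb W_m\cap[0,1)$ to numbers $F_b,G_a\in\mathbb W_{m_1}\cap[0,1]$, $0\le a,b<q$, that are within $3q^22^{-m}$ of $t^b$ and $t^{aq}$, respectively.*

*Proof.* Let $m'=\lceil m/s\rceil+\lceil\log_2s\rceil+4$, $Z=2^{m'}$ and $m_1=sm'$. Represent numbers in $[0,1)$ as $\sum_{i=1}^sz_iZ^{-i}$, with integers $0\le z_i<4Z$.

To multiply two such numbers, form the convolution $p_l=\sum_iz_iz'_{l-i}<Z^3$. Let $p_l^{(0)},p_l^{(1)},p_l^{(2)}$ be the base-$Z$ digits of $p_l$. The product equals $\sum_{i\ge0}z''_iZ^{-i}$, where
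$$z''_i=p_i^{(0)}+p^{(1)}_{i+1}+p^{(2)}_{i+2}\le3(Z-1).$$
Here $z_0''=0$, since the product is less than $1$. Dropping the terms with $i>s$ lowers the product by at most $3\cdot2^{-m_1}$. This procedure takes $O(1)$ rounds of $O(s^2)$ $m'$-operations, and so has size $O(wms)$.

Split $t$ into digits and compute $t^q$ by repeated squaring. Then compute the powers of $t$ and of $t^q$ in two parallel doubling trees, and reassemble the results. This uses $O(q)$ products in $O(\log q)$ rounds. By induction, the error in $t^k$ is at most $3(k-1)2^{-m}$. ∎

**Proposition 5.3.** *Let $q,s$ be as in Lemma 5.2, with $p:=q^2\le2^m$. Let $J\in[m,2^m]$ be a power of two and let $1\le g\le J$. Suppose that*
$$v\Big(\frac{j+t}J\Big)=\sum_{k<p}c_{j,k}t^k,\qquad|c_{j,k}|\le1,\quad0\le j<J,\quad t\in[0,1).$$
*Then there is a NN with weights in $\mathbb W_B$ that approximates $v$ within $7p^22^{-m}$ on $\mathbb W_m\cap[0,1)$, with*
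$$\text{depth}=O\Big(g\Big\lceil\frac mr\Big\rceil+\Big\lceil\frac m{sr}\Big\rceil\log p\Big),$$
$$\text{size}=O\Big(\frac{Jp}g+\frac{Jpm}{B+\log_2p}+wm\big(sq+\sqrt J\big)+wg\Big\lceil\frac mr\Big\rceil\Big).$$

*Proof.* Treating positive and negative coefficients separately, we assume $c_{j,k}\ge0$. Put
$$\hat c_{j,k}=\frac{\lfloor c_{j,k}\rfloor_m}{4p},\qquad S=m+2m_1+\log_2(4p)=O(m).$$
Replace $g$ by the largest power of two not exceeding $\min\{g,\max\{1,B/S\}\}$. The new value of $Jp/g$ is covered by the first two terms of the size bound. Now either $gS\le B$ or $g=1$.

**Step 1: addressing.** Compute $t$ and $j=gj_1+j_0$, $0\le j_0<g$, by Lemma 2.2. Compute $F_b$ and $G_a$ by Lemma 5.2. Split the binary expansion of $j_1$ into two halves, and compare each half with its $O(\sqrt J)$ possible values. Pairwise conjunctions give all $e_i=[j_1=i]$, and (2.1) gives all $e_iF_b$. Apart from the powers, this costs $O(wm\sqrt J+Jq/g)$.

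**Step 2: packed evaluation.** For every $j'$,
$$V_{j'}:=\sum_{a,b}\hat c_{j',aq+b}F_bG_a\in[0,\tfrac14]\cap2^{-S}\mathbb Z,$$
and $4pV_j$ has the required accuracy. Define
$$C_{i,a,b}:=\sum_{0\le l<g}2^{-lS}\hat c_{gi+l,\,aq+b}\in\mathbb W_{gS},\qquad Y_a:=\sum_{i,b}C_{i,a,b}\,e_iF_b\in[0,1].$$
If $gS\le B$, one layer with $O(Jp/g)$ weights computes all $Y_a$.

Otherwise $g=1$ and $B<S$. Cut the $C_{i,a,b}$ into blocks of $W=\max\{B,\lfloor\frac12\log_2q\rfloor\}$ digits. If $W=B$, each block is a weight. If $W>B$, first form the multiples $k\,e_iF_b$ for $k<2^W$, at total cost $O(Jq4^W)=O(Jp)$. Each block is then one connection to such a multiple.

In either subcase the blocks cost $O(Jpm/W)$. Shifting the $O(qm/W)$ partial sums costs $O(qm^2/W)=O(Jpm/W)$, in depth $O(\lceil m/r\rceil)$.

By (2.2), $q$ parallel $m$-operations now give exactly
$$Z_0:=\sum_a\mu_{m_1}(Y_a,G_a)=\sum_{0\le l<g}2^{-lS}V_{gj_1+l}.$$

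**Step 3: unpacking.** Put $Z_{l+1}=2^S(Z_l-\lfloor Z_l\rfloor_S)$. Then $\lfloor Z_l\rfloor_S=V_{gj_1+l}$ and $0\le Z_{l+1}\le\frac12$, so Lemma 2.2(5) applies at each of the $g$ stages. Keep the counter $j_0-l$, accumulate $[j_0-l=0]\,V_{gj_1+l}$, and finally multiply by $4p$. ∎

### 5.2 Approximation Rates for Weighted Gevrey Functions

**Theorem 5.4.** *There are $c,C,L_0>0$ such that, for all integers $M\ge L\ge L_0$ and all $B\in\mathbb N\cup\{\infty\}$,*
$$ce^{-C\nu}\le E(M,L,B)\le Ce^{-c\nu},$$
*with $\nu$ as in (1.3). If $\eta>0$ is fixed and either $L\le M^{1-\eta}$ or $L\ge\eta M$, the lower bound with $B=\infty$ also holds for arbitrary real weights.*

*Proof.* **Step 1: the construction.** Dividing $M$ and $L$ by a constant changes $\nu$ by a bounded factor. It therefore suffices to reach the error $O(2^{-\nu})$ with size $O(M)$ and depth $O(L)$, for large $\nu$. Set
$$K=M/L,\qquad n=\lceil\nu/\alpha\rceil,\qquad m=4n,\qquad r=\min\{B,\lceil\lambda/6\rceil\}.$$
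Then $w=O(K^{1/6})$, and (1.3) gives $r=O(m)$ and $m/r=O(L)$.

Let $N\in[5n,10n)$ be a power of two and put
$$\Theta(x):=\frac1{2N}\sum_{i=1}^N\min\{1,\varrho(2^ix-1)\}.$$
Computing $r$ terms at a time shows that $\Theta$ is an $N$-operation. It maps the intervals $[2^{-i},2^{1-i}]$, $i\le N$, affinely onto a uniform partition of $[0,\frac12]$.

Define $v$ by $v\circ\Theta=u$ on $[2^{-N},1]$, and by $v=u(1)$ on $[\frac12,1)$. On each piece, Lemma 3.1 gives $|v^{(k)}|\le C(2Nd)^k(k!)^\delta$.

For an integer $1\le\rho\le n$, let $p$ be the least power of four with $\rho p\ge m$. Let $J=O(2^\rho n^\delta)$ be the least power of two above $2^{\rho+1}N\max\{d,1\}p^{\delta-1}$. On $J$ equal cells, the rescaled Taylor polynomials of $v$ of degree $p-1$ have bounded coefficients and error $O(2^{-m})$. Also $|u(0)-u(2^{-N})|\le2^{-N/2}$.

Hence, after a constant scaling, Proposition 5.3 composed with $\Theta$ satisfies the hypothesis of Lemma 5.1. It remains to choose $s$, $\rho$ and $g$. Take $s=1$ if $L\ge n\log_2n$, and $s=\log_2p$ otherwise.

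**Step 2: the case $L\ge\log_2n$.** Take $\rho=1$ and $g=\min\{J,\max\{1,Lr/m\}\}$. The depth is $O(L)$, and $Jpm=O(n^{2+\delta})$. We bound the four terms of the size.

- We have $Jp/g\le p+Jpm/(Lr)$. If $r=\lceil\lambda/6\rceil$, this is $O(M)$ by the third entry of (1.3). Otherwise $B\le\lambda$, and the fourth entry gives $Jp=O(n^{1+\delta})=O(M)$.
- If $M\ge n^{2+\delta}$, the second term is clearly $O(M)$. Otherwise $\log M=O(\log p)$, and the fourth entry of (1.3) applies.
- The third entry gives $n^{1+\delta/2}=O(M\sqrt{\lambda/K})=O(MK^{-1/3})$. If $s>1$, then $K\ge c\sqrt n/\log n$, so $s=O(K^{1/6})$. Thus the third term is $O(wsn^{1+\delta/2})=O(M)$.
- The last term is $O(wL)=O(M)$.

**Step 3: the case $L<\log_2n$.** Now $\lambda\ge cn/\log n$, so every fixed power of $n$ is $O(K^{1/6})$. Take $g=1$ and $\rho=\lceil\nu/(6L)\rceil$. Then $p=O(L)$ and $2^\rho=O(K^{1/6})$. The depth is $O(L)$, and the size is at most $w2^\rho n^{O(1)}=O(K)$. This completes the upper bound.

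**Step 4: the first two obstructions.** Write $E=E(M,L,B)$. For $B<\infty$, all slopes of a realization lie in $2^{-LB}\mathbb Z$. The function $2^{-LB-1}x\in\mathcal K$ therefore gives $E\ge2^{-LB-1}$.

Let $N_i$ be the hidden widths. We may assume $\sum N_i\le M$. For any real weights, a realization then has at most
$$\prod_i(N_i+1)\le(1+M/L)^L\le2^{L\lambda}$$
affine pieces. The function $x^2/4\in\mathcal K$ gives $E\ge c2^{-L\lambda}$.

**Step 5: the other two obstructions.** For $u_1,u_2\in\mathcal K$, Lemma 3.1 gives
$$\|u_1-u_2\|_{H^1}\le C\big(h^\alpha+h^{-1}\|u_1-u_2\|_{L^\infty}\big).$$
So $\mathcal X_n$ is $e^{-C_1n}$-separated in $L^\infty(I)$. Put $n=\lfloor\ln(1/E)/(C_1+1)\rfloor$. We may assume that $n$ is large, and Step 4 gives $n=O(L\lambda)$.

Choose for each element of $\mathcal X_n$ a NN with error at most $2E$. These NNs have distinct realizations, so Lemma 2.3 yields $n^{2+\delta}=O(M(B+\log M))$.

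Now round their weights towards zero to $B'$ digits. If layer $i$ has $M_i$ nonzero weights, induction over the layers bounds the change in $L^\infty(I)$ by
$$L2^{-B'}\prod_i(1+M_i)\le L2^{L\lambda-B'}.$$
The realizations thus remain distinct for some $B'=O(L\lambda)$. Since $\log_2M\le L\lambda$, Lemma 2.3 yields $n^{2+\delta}=O(ML\lambda)$. This proves the lower bound.

**Step 6: unbounded weights.** Let $D$ be the dimension of the span of $\mathcal X_n$. Choose $D$ points of $[0,1]$ that maximize the modulus of its interpolation determinant. The Lagrange basis functions are then bounded by $1$, so the values at these points control the $L^\infty$-norm up to a factor $D$. The chosen NNs are therefore distinguished by comparing their values at these points with $e^{O(n)}$ fixed thresholds.

As in Lemma 2.3, there are at most $(CM)^M$ connection graphs. Fix one. Once the activation patterns of earlier layers are fixed, every preactivation at every point is a polynomial of degree at most $L$ in the $M$ weights. By Warren's theorem [19], $k\ge M$ such polynomials have at most $(CLk/M)^M$ sign vectors.

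Applying this layer by layer, as in [1], gives
$$\ln\#\mathcal X_n=O(ML\log M+Mn)=O(ML\log M).$$
Applying it once, to the polynomials of all $2^M$ activation patterns, gives $\ln\#\mathcal X_n=O(M^2)$, because $n=O(L\lambda)=O(M)$. In each of the stated ranges of $L$, one of these bounds is $O(ML\lambda)$. ∎

**Remark 5.5.** The accuracy $e^{-cN}$ of [12, Theorem 5.12] is reached with size $O(N^{1+\delta})$, depth $O(N/\log N)$ and $O(N)$-bit weights in $[-1,1]$. None of these three orders can be lowered while the other two are kept. With weights in $\{0,\pm\frac12,\pm1\}$, the least possible size and depth have orders $N^{2+\delta}/\log N$ and $N$, and both are attained by the same NN.

## 6 Conclusions and Further Directions

For weighted Gevrey balls, the single constant $\kappa$ gives the exact exponential rate of ReLU NNs, both for continuously chosen and for quantized weights. For bounded weights, the four entries of (1.3) are the only obstructions, up to constant factors in the exponent.

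We have not determined the exact constant for discontinuously chosen weights of very high precision, nor quantified the $o(1)$ terms. For unbounded weights, the matching lower bound is not proved in the range $M^{1-o(1)}\le L=o(M)$. Corner and edge singularities in several variables are not treated.

## A Proofs of Propositions 3.2 and 3.3

For $A>0$, put $\omega_A(\xi):=\delta(|\xi|/A)^{1/\delta}$. This function is subadditive.

*Proof of Proposition 3.2.* Fix $A>A'>A_*$. Let $\tau$ be large, and put $P=\tau+2\sqrt\tau$, $\xi_l=\pi l/P$ and $\theta=\omega_A(\pi/P)$. The count in (3.2) is at most
$$O(s)+\frac{PA}\pi\sum_{j\ge1}\Big(\frac{s-\alpha\tau j}\delta\Big)_+^\delta\le O(s)+\frac{PA}{\tau A_*}\,\kappa s^{1+\delta}.$$
So (3.2) holds if $A$ is close to $A_*$ and $\tau$ is large.

**Step 1: derivatives in the logarithmic variable.** For $j\ge1$, let $u_j$ be $u$ minus the affine extension of $\bar u|_{I_j}$. By (3.1), and by Rolle's theorem for $k\le1$,
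$$|x^kD^ku_j(x)|\le Cx_j^\gamma d^k(k!)^\delta,\qquad k\ge0,\quad\sigma^2\le x/x_j\le\sigma^{-1}.\tag{A.1}$$
We claim that $U_j(t):=u_j(x_je^{\sqrt\tau-t})$ satisfies
$$|U_j^{(k)}|\le Cx_j^\gamma A'^k(k!)^\delta\quad\text{on }[0,P].\tag{A.2}$$

Let $\delta>1$. The coefficient of $x^iD^i$ in $(xD)^k$ is a Stirling number, and is at most $\binom ki k!/i!$. Moreover,
$$\sum_{i\le k}\binom ki\frac{k!}{i!}d^i(i!)^\delta=d^k(k!)^\delta\sum_{i\le k}\frac{d^{-i}}{i!}\Big(\frac{k!}{(k-i)!}\Big)^{2-\delta}\le d^k(k!)^\delta\exp\big(k^{(2-\delta)_+}/d\big).$$
The last factor is $e^{o(k)}$, which gives (A.2).

Let $\delta=1$, and choose $1/A'<\vartheta<\arcsin(1/d)$. By (A.1), the Taylor series of $u_j$ at $x$ is bounded by $Cx_j^\gamma$ on the disc of radius $x\sin\vartheta$. A point $\rho e^{i\varphi}$ with $|\varphi|\le\vartheta$ lies in the disc centered at $\rho/\cos\varphi$. For large $\tau$, $U_j$ thus extends holomorphically, with the same bound, to the $\vartheta$-neighborhood of $[0,P]$. Cauchy's estimate gives (A.2).

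**Step 2: cosine expansion.** Convolve the indicator of $[\sqrt\tau/2,P-\sqrt\tau/2]$ with $2n$ centered, normalized indicators of length $\sqrt\tau/(4n)$, and with one narrow mollifier. The result is an Ehrenpreis cutoff $\chi\in C_c^\infty(0,P)$. It equals $1$ on $[\sqrt\tau,P-\sqrt\tau]$, and $|\chi^{(i)}|\le(8n/\sqrt\tau)^i$ for $i\le2n$.

Let $c_{j,l}$ be the coefficient of $\cos(\xi_lt)$ in the cosine series of $\chi U_j$ on $[0,P]$. On $I_j$, this cosine equals $T_l(y)$. Integration by parts and Leibniz' rule give
$$|c_{j,l}|\le Ce^{8n/(A'\sqrt\tau)}\,x_j^\gamma A'^k(k!)^\delta\xi_l^{-k},\qquad k\le2n.$$
Take $\tau$ so large that the exponential is at most $e^{\eta n/2}$. Note that $A'^k(k!)^\delta\le C(Ak^\delta)^ke^{-\delta k}$.

If $s_{j,l}\le n$, the choice $k=\lfloor(\xi_l/A)^{1/\delta}\rfloor$ gives the bound in (2). If $s_{j,l}>n$, the choice $k=\lfloor(n-\alpha\tau j)/\delta\rfloor+3$ gives
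$$|c_{j,l}|\le Cn^{3\delta}x_j^{1/2}e^{\eta n/2-n}\xi_l^{-3}.$$
Discard these latter terms. Since $|T_l(y)|_{H^1(I_j)}\le C\xi_lx_j^{-1/2}$, (3) follows.

**Step 3: the element $I_0$.** As a function $f$ of $y\in[-1,1]$, $u-\bar u$ satisfies $\|f^{(k)}\|_\infty\le C^{k+1}(k!)^\delta$. By Jackson's theorem [3, Chapter 4], its distance from the polynomials of degree $l\ge2k$ is at most $(\pi/l)^k\|f^{(k)}\|_\infty$. Its Chebyshev coefficients are therefore $O(\exp(-cl^{1/\delta}))$. Since $|T_l'|\le l^2$, truncation at degree $Cn^\delta$ gives (1) and (3). ∎

*Proof of Proposition 3.3.* Let $\tau\ge1$ and $g(t)=\int_0^\tau e^{-(t-s)^2}ds$. For $j\ge0$ and $\xi\in\frac{2\pi}\tau\mathbb N$, let $G(t)$ be $g(t-j(\tau+2))$ times $\cos\xi t$ or $\sin\xi t$. Define $\phi$ by $\phi(0)=0$ and $\phi'(x)=x^{-1/2}G(-\ln x)$. Then $|\phi|_{H^1(I)}=\|G\|_{L^2(0,\infty)}$, and the same identity holds for linear combinations.

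**Step 1: stability.** A linear combination of the $G$ has the form $\sum_jg(t-j(\tau+2))p_j(t)$, with $\tau$-periodic trigonometric polynomials $p_j$. Write $\|p_j\|$ for the $L^2$-norm over a period.

On $j(\tau+2)+[0,\tau]$, the $j$-th window is at least $\frac12$, and for $i\ne j$ the $i$-th is at most $e^{-4(i-j)^2}$. The $L^2$-norm of the combination on this interval is therefore at least
$$\tfrac12\|p_j\|-\sum_{i\ne j}e^{-4(i-j)^2}\|p_i\|.$$
Since $\sum_{k\ne0}e^{-4k^2}<\frac14$, Young's inequality gives the asserted lower bound.

**Step 2: Gevrey norms.** Write $\phi'=x^{1/2-\beta}F(-\ln x)$ with $F=e^{\alpha t}G$. Differentiating the powers $x^{1/2-\beta-i\zeta}$ and using Plancherel's theorem gives
$$\|x^{\beta+k}D^{k+2}\phi\|_{L^2(I)}\le\Big\|\hat F(\zeta)\prod_{l=1}^{k+1}|l+i\zeta|\Big\|_{L^2(\mathbb R)}.$$
Take $d'<d$, with $d'>1$ if $\delta=1$. The product is at most $Cd^k(k!)^\delta e^{\Sigma(\zeta)}$, where
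$$\Sigma(\zeta):=\sum_{l\ge1}\ln_+\frac{|l+i\zeta|}{d'l^\delta}.$$
For $\delta=1$, monotonicity and integration by parts give
$$\Sigma(\zeta)\le|\zeta|\int_0^\infty\ln_+\frac{\sqrt{1+s^{-2}}}{d'}\,ds=|\zeta|\arcsin(1/d').$$
For $\delta>1$, only indices $l=o(|\zeta|)$ contribute as $|\zeta|\to\infty$. Since $\int_0^\infty\ln_+(a/s^\delta)\,ds=\delta a^{1/\delta}$, we get $\Sigma(\zeta)\le(1+o(1))\omega_{d'}(\zeta)$.

In both cases, given $A<A_*$, a suitable $d'$ yields $\Sigma\le\omega_A+C$. As $F$ is a superposition of modulated Gaussians,
$$|\hat F(\zeta)|\le Ce^{\alpha j(\tau+2)}\sum_\pm e^{-(\zeta\pm\xi)^2/4}.$$
By subadditivity, $\|\phi\|_{\mathcal G}\le C\exp\big(\alpha j(\tau+2)+\omega_A(\xi)\big)$.

**Step 3: counting.** The number of functions for which this exponent is at most $s$ is asymptotic to
$$\frac\tau{\tau+2}\cdot\frac A{A_*}\,\kappa s^{1+\delta}.$$
Choose $\tau$ and $A$ so that the coefficient of $s^{1+\delta}$ exceeds $\kappa'$, and order the functions by their exponents. ∎
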